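\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Phase Transitions in the Sampling Cost of\\
Nonconvex Zeroth-Order Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately $N$ agents can optimize the average of their smooth nonconvex objectives on $\R^d$ when each agent may make only $m$ exact function evaluations in total, besides one at the initial point. Communication is unrestricted, and the local gradients may be arbitrarily dissimilar. Put $\theta=m/d-1$. For $d\gtrsim N^{1/3}\ln(2N(m+d))$, we determine the minimax expected squared gradient norm over all adaptive randomized algorithms. In units of the smoothness constant times the initial gap, it is of order $N^{-1/3}$ in the critical window $|\theta|\le N^{-1/3}$, of order $|\theta|$ below the window, and of order $(N\theta(1+\theta))^{-1/2}$ above it. In every fixed dimension above an absolute constant, the error tends to zero as $N\to\infty$ exactly when $m\ge d+1$. For gradient dominated objectives with condition number $4\le\kappa\le\sqrt N$, a fixed non-integer ratio $m/d$, and $d\gtrsim\ln N$, the minimax relative optimality gap is of order $(\kappa^2/N)^{\lfloor m/d\rfloor}$, with constants depending on the ratio.
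\end{abstract}

\section{Introduction}

Consider $N$ agents that communicate over a connected network and seek a stationary point of
\begin{equation}\label{eq:problem}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^d.
\end{equation}
The local objectives are $L$-smooth and possibly nonconvex, and $f(0)-\inf f\le\Delta$. Only agent $i$ has access to $f_i$, and only through function values. Nothing is assumed about how far the local gradients are from one another. We study the smallest error that can be reached when every agent is limited to $m$ evaluations over the whole run.

For one objective, random two-point estimators reach $\E\|\nabla f\|^2=\mathcal O(d/m)$ \cite{NS17}. Tang, Zhang and Li \cite{TZL21} obtained this rate for \eqref{eq:problem} with $2d$ evaluations per gradient estimate, and pointed to a trade-off between sampling cost and convergence rate. Mu, Tang, Song and Li \cite{MTSL24} kept the rate with a constant expected number of evaluations per iteration. Their estimator combines occasional full gradient estimates with recursive coordinate corrections, following SARAH \cite{SARAH}, SPIDER \cite{SPIDER} and PAGE \cite{PAGE}. These distributed rates do not improve as the network grows. Centralized variance reduction does benefit from large $N$: it reaches error $\epsilon$ with $\mathcal O(d+dL\Delta/(\sqrt N\epsilon))$ evaluations per component on average \cite{SPIDER,Ji19}.

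Lower bounds for stationary points were developed in \cite{Vav93,BM20,CDHS20}; see \cite{Fixed} for recent results in fixed dimension. Bounds for function-value oracles that multiply dimension and accuracy appear in \cite{Zhang26,XY26}. In particular, Xia and Yuan \cite{XY26} prove that a single objective needs $\Omega(dL\Delta/\epsilon)$ exact values when $d\gtrsim(L\Delta/\epsilon)\ln(L\Delta/\epsilon)$. Peng, Tang and Jia \cite{PTJ26} determine the first-order complexity of individually smooth finite sums, with and without gradient dominance.

All these results count queries up to a constant factor. For a large network, much is hidden in that factor. Once $N\ge(L\Delta/\epsilon)^2$, the bound above is simply $\mathcal O(d)$, and the best error falls from order $L\Delta$ to order $L\Delta/\sqrt N$ while $m$ changes by a constant factor. Such bounds do not say where this fall occurs, how abrupt it is, or whether additional agents can make up for a small budget.

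In this paper, we answer these questions by fixing the budget exactly and determining the error up to a constant factor.
\begin{enumerate}[label=\arabic*)]
\item In sufficiently high dimension we find the whole trade-off curve (Theorem~\ref{thm:main} and Table~\ref{tab}). It has a phase transition at $m=d$, with a critical window of relative width $N^{-1/3}$. The first three regimes in the table are the main contribution. In the fourth, our construction confirms the known variance reduction rate.
\item For every $d$ above an absolute constant we find the exact threshold (Theorem~\ref{thm:threshold}). With $d$ evaluations per agent besides the initial one, no network achieves error $o(L\Delta/d)$. With $d+1$, a large enough network achieves any prescribed error.
\item Under gradient dominance, with $4\le\kappa\le\sqrt N$ and $d$ large compared with $\ln N$, a transition occurs at each fixed multiple of $d$ (Theorem~\ref{thm:pl}).
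\end{enumerate}

\begin{table}[t]
\centering
\caption{Expected squared gradient norm with $m=(1+\theta)d$ evaluations per agent, for $L=\Delta=1$. The first two rows count average queries and suppress other problem constants. The last four assume \eqref{eq:dim}.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & budget & error\\
\midrule
gradient tracking \cite{TZL21,MTSL24} & $m\ge Cd$ & $\mathcal O(d/m)$\\
centralized SPIDER \cite{SPIDER,Ji19} & $m\ge Cd$ & $\mathcal O(d/(m\sqrt N))$\\
\midrule
minimax error (this paper) & $\theta\le-N^{-1/3}$ & $\Theta(|\theta|)$\\
 & $|\theta|\le N^{-1/3}$ & $\Theta(N^{-1/3})$\\
 & $N^{-1/3}\le\theta\le1$ & $\Theta(1/\sqrt{N\theta})$\\
 & $\theta\ge1$ & $\Theta(1/(\theta\sqrt N))$\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is to make two costs add without losing a constant factor in the larger one. Our hard objective looks like a quadratic bowl, but a narrow cone leaves the bottom of the bowl in a random direction. The cone cannot be found until \emph{every} agent has spent almost $d$ evaluations. Inside it lies a second problem, which must be solved with the evaluations that remain. This second problem adapts earlier ideas: hidden descent paths \cite{Vav93,BM20}, a linear carrier \cite{Zhang26}, stages guarded by hidden centers and arranged recursively \cite{XY26,Fixed}, and hidden vectors spread over all components \cite{PTJ26}. The nested scales used for Theorem~\ref{thm:pl} also have a first-order counterpart in \cite{PTJ26}.

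\medskip
\noindent\textbf{Notations:} Norms are Euclidean, $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\B(x,\rho)$ is a closed ball. The standard basis vectors are $e_l$. For a family $v=(v_1,\dots,v_N)$ we write $\bar v$ for its average. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

\section{Formulation and Preliminaries}

\subsection{Problem Formulation}

We use the function classes of \cite{MTSL24}, with an explicit bound on the initial gap.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.
\end{assumption}

\begin{assumption}\label{as:pl}
Assumption~\ref{as:smooth} holds, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We put $\kappa=L/\mu$.
\end{assumption}

An algorithm knows the parameters of the class. It first receives $f_1(0),\dots,f_N(0)$ free of charge. It then repeatedly chooses an agent $i$ and a point $x\in\R^d$, receives the real number $f_i(x)$, and eventually returns a point $\hat x$. Each choice may depend measurably on a random seed and on all earlier answers of all agents. The algorithm has \emph{budget} $m$ if, whatever the answers, it makes at most $m$ charged queries to each agent. Charging for the initial values would shift budgets by at most one. Define
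\[
\epsilon^*(N,m)=\inf\sup\E\|\nabla f(\hat x)\|^2,\qquad
\epsilon^*_{\rm PL}(N,m)=\inf\sup\E[f(\hat x)-f^*].
\]
The infima are over algorithms with budget $m$. The suprema are over instances satisfying Assumption~\ref{as:smooth} and Assumption~\ref{as:pl}, respectively. Communication is not counted, so these quantities are the same on every connected network. Smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$.

\subsection{Preliminaries on Gradient Estimation}

For a smoothing radius $u>0$, the coordinate estimator is
\[
G_h(x,u,l)=d\,\frac{h(x+ue_l)-h(x-ue_l)}{2u}\,e_l.
\]
If $h$ is $L$-smooth, both the central and the forward difference quotient are within $Lu/2$ of $\partial_lh(x)$. We also use the standard descent inequality \cite{PAGE}: for any $g\in\R^d$ and $x^+=x-g/(2L)$,
\begin{equation}\label{eq:descent}
f(x^+)\le f(x)-\frac1{4L}\|\nabla f(x)\|^2-\frac L2\|x^+-x\|^2+\frac1{4L}\|g-\nabla f(x)\|^2.
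\end{equation}

\section{Our Algorithm}

Algorithm~\ref{alg} uses the four-point correction of \cite{MTSL24}, but allocates the evaluations differently. The corrections are shared among randomly chosen agents, and there is no full refresh within an epoch. In addition, the initial estimate may skip $j$ coordinates. Skipping causes a permanent bias, but it frees $Nj$ evaluations for corrections. The balance between these two effects produces the critical window.

\begin{algorithm}[ht]
\caption{One epoch from $x^0$, with parameters $j,K,u,(B_k)$}\label{alg}
\begin{enumerate}
\item Draw a uniform subset $I\subseteq[d]$ of size $d-j$, common to all agents, and set
\[
g^0=\frac1N\sum_{i=1}^N\sum_{l\in I}\frac{f_i(x^0+ue_l)-f_i(x^0)}u\,e_l.
\]
\item For $k=0,\dots,K-1$, set $x^{k+1}=x^k-g^k/(2L)$. If $k<K-1$, draw $B_k$ independent uniform pairs $(i,l)\in[N]\times[d]$ and set
\[
g^{k+1}=g^k+\frac1{B_k}\sum_{(i,l)}\big[G_{f_i}(x^{k+1},u,l)-G_{f_i}(x^k,u,l)\big].
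\]
\end{enumerate}
\end{algorithm}

The first epoch starts at $0$, and each later epoch starts at the last iterate of the previous one. On a network, an iteration needs one broadcast and one summation along a spanning tree.

Step 1 costs each agent $d-j$ evaluations in the first epoch and one more in later epochs. We allow each agent $r$ evaluations per epoch for Step 2. All pairs are drawn before the run, and if some allowance would be exceeded, the algorithm returns $0$. Our epochs will use at most $Nr/24$ pairs. By Lemma~\ref{lem:aux}(iii), an overload then has probability at most
\begin{equation}\label{eq:load}
N2^{-r/4}\quad\text{per epoch}.
\end{equation}

\section{Convergence Results}

Define
\[
\theta=\frac md-1,\qquad\bar\theta=\max\{|\theta|,N^{-1/3}\},\qquad
\mathcal R=(-\theta)_++\frac1{\sqrt{N\bar\theta(1+\bar\theta)}}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,C_0>0$ such that, whenever
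\begin{equation}\label{eq:dim}
d\min\{1,\bar\theta\}\ge C_0\ln\big(2N(m+d)\big),
\end{equation}
we have $cL\Delta\,\mathcal R\le\epsilon^*(N,m)\le CL\Delta\,\mathcal R$.
\end{theorem}

Condition \eqref{eq:dim} holds if $d\ge C_0N^{1/3}\ln(2N(m+d))$. When $m/d$ is bounded away from $1$, logarithmic dimension suffices.

The theorem can also be read as a query bound. Let $Q=L\Delta/\epsilon$ exceed a large constant, and let $d$ be large enough for \eqref{eq:dim}. The least budget that achieves error $\epsilon$ satisfies
\[
\frac md=\begin{cases}
1-\Theta(1/Q),&Q\le cN^{1/3},\\
1+\Theta(Q^2/N),&CN^{1/3}\le Q\le\sqrt N,\\
\Theta(Q/\sqrt N),&Q\ge\sqrt N.
\end{cases}
\]
Thus, for $1\ll Q\ll\sqrt N$, the entire optimization costs each agent asymptotically as much as one forward-difference gradient.

Our next result keeps $d$ fixed and places no restriction on $N$.

\begin{theorem}\label{thm:threshold}
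There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$ and $m\ge0$,
\[
cL\Delta\frac{(d+1-m)_+}d\le\inf_{N\ge1}\epsilon^*(N,m)
\le\limsup_{N\to\infty}\epsilon^*(N,m)\le CL\Delta\frac{(d+1-m)_+}d.
\]
In particular, $\epsilon^*(N,m)\to0$ as $N\to\infty$ if and only if $m\ge d+1$.
\end{theorem}

Under gradient dominance, the error forms a staircase.

\begin{theorem}\label{thm:pl}
Fix an integer $q\ge0$ and $\gamma\in(0,1/2]$. There are $c',C'>0$, depending only on $q$ and $\gamma$, with the following property. If $4\le\kappa\le\sqrt N$, $d\ge C'\ln N$ and $q+\gamma\le m/d\le q+1-\gamma$, then
\[
c'\Delta\Big(\frac{\kappa^2}N\Big)^q\le\epsilon^*_{\rm PL}(N,m)\le C'\Delta\Big(\frac{\kappa^2}N\Big)^q.
\]
The lower bound holds even when $f$ is $\mu$-strongly convex.
\end{theorem}

For example, under these conditions raising the budget from $1.1d$ to $1.9d$ gains only a constant factor. Raising it from $1.9d$ to $2.1d$ gains a factor of order $N/\kappa^2$.

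\section{Theoretical Analysis}

We first collect the tools for the upper and lower bounds, and then prove the three theorems. The proofs of Lemmas~\ref{lem:post}--\ref{lem:cone} are in the Appendices.

\subsection{Bounding the Variance of the Estimator}

We analyze the run without the overload rule, and account for that rule through \eqref{eq:load}.

\begin{lemma}\label{lem:var}
Fix $x^0$, and put $X_k=\E\|x^{k+1}-x^k\|^2$. For $k<K$,
\[
\E\|g^k-\nabla f(x^k)\|^2\le V_0+\sum_{t<k}\frac{2dL^2}{B_t}X_t,\qquad
V_0=\frac{2j}d\|\nabla f(x^0)\|^2+2(KdLu)^2.
\]
\end{lemma}

\begin{proof}
Define $\tilde g^k$ along the same iterates, replacing all difference quotients by partial derivatives. Then $\|g^k-\tilde g^k\|\le KdLu$. The sequence $\tilde g^k-\nabla f(x^k)$ is a martingale with initial second moment $(j/d)\|\nabla f(x^0)\|^2$. Its $t$-th increment has second moment at most $dL^2X_t/B_t$, because
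\[
\E_{i,l}\big[d^2(\partial_lf_i(x')-\partial_lf_i(x))^2\big]\le dL^2\|x'-x\|^2.
\]
Sum the second moments and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.
\end{proof}

\subsection{Bounding the Information in the Queries}

Let $\zeta_0,\dots,\zeta_N$ be independent standard Gaussian vectors in $\R^n$, and let $\bar\zeta$ be the average of $\zeta_1,\dots,\zeta_N$. We denote by $\mathcal P_n(\tau,\nu)$ the law of the family
\[
v_i=\frac\tau{\sqrt n}\big(\zeta_0+\nu(\zeta_i-\bar\zeta)\big),\qquad i\in[N].
\]
Its average $\bar v$ has law $\mathcal N(0,\tau^2I/n)$. If $\nu=\sqrt N$, the $v_i$ are independent with law $\mathcal N(0,N\tau^2I/n)$.

\begin{lemma}\label{lem:post}
Let $v\sim\mathcal P_n(\tau,\nu)$, and suppose that $m_i$ linear functionals of each $v_i$ are observed adaptively. In each case below, conditionally on the observations, every ball of radius $\varrho$ contains $\bar v$ with probability at most $2^{-j}$.
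\begin{center}
\begin{tabular}{lllll}
\toprule
 & prior & count condition & $j$ & $\varrho$\\
\midrule
(a) & $\nu=N$ & $\min_im_i\le n-j$ & any $j\in[n]$ & $\tau\sqrt{j/(32n)}$\\
(b) & $1\le\nu\le\sqrt N$ & $\sum_im_i\le n\nu^2/4$ & $n/2$ & $\tau/8$\\
(c) & $\nu=\sqrt N$ & $\sum_im_i\le(1-\gamma)Nn$, $0<\gamma<1$ & $\gamma n/2$ & $\gamma\tau/8$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

The next lemma converts this uncertainty into a query cost. We regard the free evaluations at $0$ as the first $N$ queries.

\begin{lemma}\label{lem:hide}
Let a random instance and a random set $U\subseteq\R^d$ be determined by independent elements $Z,v,Z'$, where $v\sim\mathcal P_n(\tau,\nu)$. Suppose that, on an event $\mathcal E$,
\[
f_i(x)=\tilde f_i(x)+\ip{v_i}{\Psi(x)}\qquad(x\notin U,\ i\in[N]),
\]
where $\tilde f_i$ and $\Psi$ depend only on $Z$. Fix one of the count conditions in Lemma~\ref{lem:post}, with $m_i$ counting the queries to agent $i$ at which $\Psi\ne0$. Suppose that every point lies in $U$ with probability at most $\pi$, conditionally on $Z$ and on any adaptive linear observations of the $v_i$ that obey the count condition.

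Then, on $\mathcal E$ and outside an event of probability $(N(m+1)+1)\pi$, the following holds. If $\hat x\in U$, the count condition is violated by queries that all precede any query in $U$.
\end{lemma}

\subsection{The Hard Objectives}

The inner problem is a descending corridor with $T$ locks. To pass lock $t$, one must estimate a vector $\bar v_t$ from linear measurements. Let $n=d-1\ge1$, let $T=256^J$ with $J\ge0$ an integer, and put
\[
R=2048T,\qquad\mathbb D=\{(0,y):y\in\R^n,\ \|y\|\le R/4\},\qquad
\Phi(x)=\sqrt{R^2+\operatorname{dist}(x,\mathbb D)^2}.
\]
The function $\Phi$ is $1$-Lipschitz and $(2/R)$-smooth.

\begin{lemma}\label{lem:corridor}
There are absolute constants $c_1>0$ and $C_1\ge4096$ with the following property. From an ordered list of at most $3T$ vectors in $\R^n$, of which $T$ designated ones $\bar v_1,\dots,\bar v_T$ are called keys, one can construct a function $D:\R^d\to\R$, maps $\Psi_t:\R^d\to\R^n$ and sets $U_t\subseteq\R^d$ such that:
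\begin{enumerate}[label=(\roman*)]
\item $\Psi_t$ depends only on the vectors preceding $\bar v_t$. Outside $U_t$, the function $D-\ip{\bar v_t}{\Psi_t}$ agrees with one that depends only on those vectors, and $\Psi_{t'}=0$ for $t'>t$.
\item The sets $\{\Psi_t\ne0\}$ are disjoint. For any vectors $w_t$, the function $\sum_t\ip{w_t}{\Psi_t}$ is $C_1\max_t\|w_t\|$-smooth.
\item For fixed $x$ and $t$, the condition $x\in U_t$ implies one of at most $J+3$ fixed conditions of the form $\|v-y\|\le1/8$. In each of them, $v$ is $\bar v_t$ or a later vector of the list, and $y$ is a function of the other vectors.
\item If all vectors have norm at most $2$, then $D$ is $C_1$-smooth, $|D|\le C_1T$, and $D$ and all $\Psi_t$ vanish outside $\B(0,C_1T)$. Moreover, $\|\nabla(\Phi-D)\|\ge c_1$ outside $\bigcap_tU_t$.
\end{enumerate}
\end{lemma}

The outer construction conceals the corridor in a quadratic bowl without creating stationary points.

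\begin{lemma}\label{lem:cone}
Let $\nu\ge1$, let $w$ be a unit vector, and put
\[
z=4C_1\nu Tw,\qquad g(x)=\nu\Phi\Big(\frac{x-z}\nu\Big)-\nu\Phi\Big(\frac{-z}\nu\Big),\qquad
W=\Big\{x:\ip wx+12\ge\tfrac38\|x\|\Big\}.
\]
There is a $C$-smooth function $F$, with $-\|z\|\le F(x)\le\frac12\|x\|^2+\|x\|$, such that:
\begin{enumerate}[label=(\roman*)]
\item $F(x)=\frac12\|x\|^2$ outside $W$;
\item $F=g$ on $\B(z,\|z\|/4)$, and this ball lies in $W$;
\item $\|\nabla F\|\ge1/8$ outside that ball.
\end{enumerate}
\end{lemma}

We construct all hard instances in normalized units. Suppose that, for every algorithm, a random instance has probability at least $c$ of both satisfying Assumption~\ref{as:smooth} with parameters $L_0,\Delta_0$ and giving $\|\nabla f(\hat x)\|^2\ge e$. Averaging over the admissible instances, and rescaling values and arguments, gives
\begin{equation}\label{eq:scale}
\epsilon^*(N,m)\ge ce\,\frac{L\Delta}{L_0\Delta_0}.
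\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Given an allowance $r$, take
\[
K=1+\big\lfloor\sqrt{Nr/(48d)}\big\rfloor,\qquad B_k=dK.
\]
An epoch uses $dK(K-1)\le2d(K-1)^2\le Nr/24$ pairs. Sum \eqref{eq:descent} over the epoch and apply Lemma~\ref{lem:var}. The variance contributes at most $\frac L2\sum_kX_k$, which is absorbed by the negative terms. Hence
\begin{equation}\label{eq:epoch}
\sum_{k<K}\E\|\nabla f(x^k)\|^2\le4L\,\E[f(x^0)-f(x^K)]+KV_0.
\end{equation}
We return an iterate $x^k$, $k<K$, chosen uniformly from all epochs. We take $u$ so small that $2(KdLu)^2\le L\Delta\mathcal R$.

If $m\le d/2$, then $\mathcal R\ge1/2$ and it suffices to return $0$.

If $d/2<m<2d$, run one epoch with $r=\lfloor\bar\theta d/2\rfloor$ and $j=(d+r-m)_+$. Here $\bar\theta\le1$, so $j\le d$, and the cost is $d-j+r\le m$. By \eqref{eq:epoch}, the error is at most $L\Delta(4/K+4j/d+\mathcal R)$. We have $1/K\le C/\sqrt{N\bar\theta}\le C\mathcal R$. If $\theta\ge N^{-1/3}$, then $j=0$. Otherwise $j/d\le3\bar\theta/2\le C\mathcal R$, since $\bar\theta$ equals either $(-\theta)_+$ or $N^{-1/3}=(N\bar\theta)^{-1/2}$.

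If $m\ge2d$, run $\lfloor m/(2d)\rfloor$ epochs with $j=0$ and $r=d-1$. The function values in \eqref{eq:epoch} telescope, and there are at least $c\theta\sqrt N$ iterations. The error is again at most $CL\Delta\mathcal R$.

In both cases, \eqref{eq:load} and \eqref{eq:dim} bound the total overload probability by $1/(N(m+d))\le C\mathcal R$. The overload rule therefore adds at most $CL\Delta\mathcal R$.

\medskip
\emph{Lower bound, first term.} Let $m<d$. Take $a\sim\mathcal P_d(1,N)$ and $f_i(x)=\frac12\|x\|^2-\ip{a_i}x$. By Lemma~\ref{lem:post}(a) with $j=d-m$,
\[
\|\nabla f(\hat x)\|^2=\|\hat x-\bar a\|^2\ge\frac{d-m}{32d}
\]
with probability at least $1/2$. The initial gap $\|\bar a\|^2/2$ is at most $2$ with probability at least $3/4$. So \eqref{eq:scale} gives, for all $N$ and $d$,
\begin{equation}\label{eq:floor}
\epsilon^*(N,m)\ge cL\Delta\,(d-m)_+/d.
\end{equation}

\medskip
\emph{Lower bound, second term.} Put $\theta_0=\min\{1,\bar\theta\}$ and
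\[
\nu=\sqrt{N\theta_0},\qquad j=\lfloor d\theta_0\rfloor,\qquad M=\nu T,
\]
where $T$ is the least power of $256$ that is at least $10^6\max\{1,\bar\theta\}$. Then $1\le\nu\le\sqrt N$ and $\nu\theta_0\ge1$. Consequently,
\begin{equation}\label{eq:params}
M\asymp\sqrt{N\bar\theta(1+\bar\theta)},\qquad
\frac{jM}d\ge\frac T2\ge32\cdot96^2,\qquad
\frac{T\nu^2}N\ge10^6\,\bar\theta.
\end{equation}
Draw independently a family $a\sim\mathcal P_d(\sqrt M,N)$, a uniform unit vector $w$, and families $v_t\sim\mathcal P_n(1,\nu)$ for $t\in[T]$. Use the averages $\bar v_t$ as keys in Lemma~\ref{lem:corridor}, and draw the other vectors of the list independently from $\mathcal N(0,I/n)$. With $F,z,W$ from Lemma~\ref{lem:cone} and $\xi(x)=(x-\bar a-z)/\nu$, define
\begin{equation}\label{eq:hard}
\begin{aligned}
f_i(x)={}&F(x-\bar a)-\tfrac12\|\bar a\|^2-\nu D(\xi(x))\\
&-\ip{a_i-\bar a}x-\nu\sum_{t=1}^T\ip{v_{t,i}-\bar v_t}{\Psi_t(\xi(x))}.
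\end{aligned}
\end{equation}
The second line averages to zero, so the first line is $f$.

Let $\mathcal E$ be the event that $\|\bar a\|\le2\sqrt M$, all vectors of the list have norm at most $2$, and all $\|v_{t,i}\|\le3\nu$. Lemma~\ref{lem:aux}(i) gives $\PP(\mathcal E^c)\le(NT+3T+1)e^{-n/2}$. On $\mathcal E$, every $f_i$ is $C$-smooth, because the rescaling by $\nu$ divides second derivatives by $\nu$. The bounds on $F$ and $D$ give $f(0)-f^*\le CM$. Lemmas~\ref{lem:corridor} and~\ref{lem:cone} also give
\begin{equation}\label{eq:cert}
\|\nabla f(\hat x)\|<\min\{c_1,1/8\}\quad\Longrightarrow\quad
\hat x\in\bar a+W\ \text{ and }\ \xi(\hat x)\in U_t\text{ for all }t.
\end{equation}

We first count the queries needed to enter $\bar a+W$. On $\mathcal E$ and outside this set, \eqref{eq:hard} reduces to $\frac12\|x\|^2-\ip{a_i}x$. If $x\in\bar a+W$, then
\[
\|x-\bar a\|\le96\qquad\text{or}\qquad\ip w{x-\bar a}\ge\tfrac14\|x-\bar a\|>0.
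\]
Under count condition (a), the first event has conditional probability at most $2^{-j}$, by \eqref{eq:params}. The second has conditional probability at most $e^{-d/32}$, since $w$ is independent of $a$. Thus Lemma~\ref{lem:hide} applies with $\Psi(x)=-x$ and $\pi=2^{-j}+e^{-d/32}$. It shows that every agent makes more than $d-j$ charged queries before any query enters $\bar a+W$. In particular, the free queries lie outside this set.

Next fix a lock $t$. Let $Z$ consist of $a$, $w$, the vectors preceding $\bar v_t$, and the families $v_{t'}$ with $t'<t$. Outside $\xi^{-1}(U_t)$, Lemma~\ref{lem:corridor}(i) expresses $f_i$ as a function determined by $Z$ minus $\nu\ip{v_{t,i}}{\Psi_t\circ\xi}$. Under count condition (b), each event in Lemma~\ref{lem:corridor}(iii) has conditional probability at most $2^{-n/2}$. To see this, condition on the other vectors, and use Lemma~\ref{lem:post}(b) for $\bar v_t$ or Lemma~\ref{lem:aux}(iv) for a later vector. Hence Lemma~\ref{lem:hide} applies with $\pi=(J+3)2^{-n/2}$. It shows that more than $n\nu^2/4$ queries have $\Psi_t\circ\xi\ne0$. These sets of queries are disjoint for different $t$, and they lie in $\bar a+W$.

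The exceptional events, including $\mathcal E^c$, have total probability at most $(2N(m+d))^Ce^{-cj}$. By \eqref{eq:dim}, this is at most $1/2$ when $C_0$ is large. Outside these events, a small gradient in \eqref{eq:cert} would force
\[
m>d-j+\frac{Tn\nu^2}{4N}\ge d-d\bar\theta+\frac{10^6}8d\bar\theta>d(1+\bar\theta)\ge m,
\]
which is impossible. So \eqref{eq:scale} yields $\epsilon^*(N,m)\ge cL\Delta/M$. Together with \eqref{eq:floor} and \eqref{eq:params}, this proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:threshold}}

\emph{Upper bound for $m\le d$.} For $m<4$, return $0$. Otherwise run one epoch with $r=4$, $j=d+4-m$, a fixed $K$, and $B_k=dK$. As $N\to\infty$, the probability that any agent is drawn twice tends to zero. Apply \eqref{eq:epoch}, and let $u\to0$ and then $K\to\infty$. This gives
\[
\limsup_{N\to\infty}\epsilon^*(N,m)\le4L\Delta j/d\le16L\Delta(d+1-m)/d.
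\]

\medskip
\emph{Upper bound for $m\ge d+1$.} Fix $\epsilon>0$. A minimizer of $f(x)+\sqrt\epsilon\|x\|$ lies in $\Omega=\B(0,\Delta/\sqrt\epsilon)$ and satisfies $\|\nabla f\|^2\le\epsilon$. Using difference quotients on a fine net of $\Omega$, we obtain a finite set $Y$ and a tolerance $\eta>0$ such that $\eta$-accurate values of $f$ on $Y$ identify a point of $\Omega$ with $\|\nabla f\|^2\le4\epsilon$. Neither $Y$ nor $\eta$ depends on $N$ or on the instance.

Each agent uses $d$ evaluations to form the affine interpolant $A_i$ of $f_i$ at $0,e_1,\dots,e_d$. Smoothness gives
\[
|f_i(x)-A_i(x)|\le\tfrac L2\big(\|x\|^2+\sqrt d\,\|x\|\big).
\]
For each $x\in Y$, average $f_i(x)-A_i(x)$ over $B$ independently drawn agents, and add the known number $\frac1N\sum_iA_i(x)$. This estimates $f(x)$ without bias and with variance $\mathcal O(1/B)$, uniformly in $N$ and the instance. If an agent is drawn twice, return $0$ instead, so that the budget is $d+1$. The gradient is uniformly bounded on $\Omega$. Letting $N\to\infty$, then $B\to\infty$, and then $\epsilon\to0$ proves the claim.

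\medskip
\emph{Lower bound.} The case $m<d$ follows from \eqref{eq:floor}, so let $m=d$. Take
\[
f_i(x)=\tfrac12(1+\beta_i)\|x\|^2+\ip{a_i}x,\qquad v_i=(a_i,\beta_i)\in\R^{d+1}.
\]
Let $\bar v=\zeta_0/\sqrt d$ and $v_i-\bar v=\operatorname{diag}(\omega I_d,\eta)\zeta_i$. Here $\zeta_0$ is standard Gaussian, and $\zeta_\perp=(\zeta_1,\dots,\zeta_N)$ is an independent standard Gaussian on the subspace $\sum_i\zeta_i=0$. Choose $\eta>0$ small in terms of $N$. For large $d$, with probability at least $0.9$, we have $\|\bar a\|\le2$ and $|\beta_i|\le1/2$ for all $i$. The instance is then admissible with $L_0=3/2$ and $\Delta_0=4$.

Every query observes a linear functional of $\zeta=(\zeta_0,\zeta_\perp)$. We claim that, for $\omega$ large in terms of $N,d,\eta$, the common kernel always contains a unit vector $(p_0,p_\perp)$ with $\|p_\perp\|\le1/(Nd)$. Agent $i$ has a unit vector $(\alpha_i,\gamma_i)\in\R^{d+1}$ that is invisible to its at most $d$ charged queries. Fix a small $\lambda>0$.
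\begin{itemize}
\item If some $|\gamma_i|\le\lambda$, perturb only $v_i$, by $(\alpha_i,\gamma_i)$. This moves $\zeta_0$ by at least $1/N$ and $\zeta_\perp$ by at most $1/\omega+\lambda/\eta$.
\item Otherwise perturb every $v_i$ by $(\alpha_i/\gamma_i,1)$. This moves $\zeta_0$ by at least $1$ and $\zeta_\perp$ by at most $\sqrt N/(\lambda\omega)$.
\end{itemize}
Choosing first $\lambda$ and then $\omega$, and normalizing, proves the claim.

Select such a vector measurably from the record of the run, and write $p_0=(\alpha,\gamma)$. By Lemma~\ref{lem:aux}(v), given the record, $t=\ip{(p_0,p_\perp)}\zeta$ is standard Gaussian and independent of the orthogonal component of $\zeta$. The gradient $\nabla f(\hat x)=(1+\bar\beta)\hat x+\bar a$ is affine in $t$, with slope $(\alpha+\gamma\hat x)/\sqrt d$. Let $\mathcal S$ be the event $\|\nabla f(\hat x)\|\le1/(10\sqrt d)$. If $\|\alpha+\gamma\hat x\|\ge1/2$, then $\mathcal S$ confines $t$ to an interval of length $2/5$. Therefore
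\[
\PP\big(\mathcal S,\ \|\alpha+\gamma\hat x\|\ge1/2\big)\le1/5.
\]
As $d\to\infty$, the following limits hold in probability, uniformly in $N$ and the algorithm:
\[
\|\bar a\|\to1,\qquad\bar\beta\to0,\qquad
\ip\alpha{\bar a}=\frac{t-\ip{p_\perp}{\zeta_\perp}}{\sqrt d}-\gamma\bar\beta\to0.
\]
On $\mathcal S$ they imply $\|\hat x+\bar a\|\to0$, and hence $\|\alpha+\gamma\hat x\|^2=\|\alpha\|^2+\gamma^2+o(1)\to1$. Thus $\PP(\mathcal S)\le1/4$ for $d\ge d_0$. Now \eqref{eq:scale} gives $\epsilon^*(N,d)\ge cL\Delta/d$.\qed

\subsection{Proof of Theorem \ref{thm:pl}}

\emph{Upper bound.} For $q=0$, return $0$. For $q\ge1$, put
\[
r=\lfloor\gamma d/q\rfloor-1,\qquad\Gamma=\frac{Nr}{192d\kappa^2},\qquad
\lambda=1-\frac1{2\kappa},\qquad w_k=\lambda^{-k/2}.
\]
If $\Gamma<128$, then $N/\kappa^2$ is bounded in terms of $q$ and $\gamma$, and returning $0$ again suffices. Otherwise let $K$ be the least integer with $w_K^2\ge\Gamma$, so that $w_K\le\sqrt{2\Gamma}$. Run $q$ epochs with $j=0$ and $B_k=\lceil d\kappa\Gamma/w_{k+1}\rceil$. The cost is at most $q(d+1+r)\le m$. Since $1-\sqrt\lambda\ge1/(4\kappa)$, an epoch uses at most $8d\kappa^2\Gamma=Nr/24$ pairs.

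Within an epoch, put $\delta_k=\E f(x^k)-f^*$ and $V=\max_{k<K}\E\|g^k-\nabla f(x^k)\|^2$. Gradient dominance and \eqref{eq:descent} give
\begin{equation}\label{eq:plrec}
\delta_{k+1}+\tfrac L2X_k\le\lambda\delta_k+V/(4L).
\end{equation}
Multiplying by $w_{k+1}$ and summing, we get $\frac L2\sum_kw_{k+1}X_k\le\delta_0+\kappa w_KV/L$. Lemma~\ref{lem:var} then yields
\[
V\le V_0+\frac{4\mu\delta_0}\Gamma+\frac{4w_K}\Gamma V\le V_0+\frac{4\mu\delta_0}\Gamma+\frac V2.
\]
Iterating \eqref{eq:plrec} gives $\delta_K\le\delta_0/\Gamma+V/(2\mu)\le5\delta_0/\Gamma+V_0/\mu$. For sufficiently small $u$, the last iterate of the last epoch has expected gap at most $2(5/\Gamma)^q\Delta$. Overloads add at most $qN2^{-r/4}\Delta\le N^{-q}\Delta$ when $d\ge C'\ln N$. This proves the upper bound.

\medskip
\emph{Lower bound.} Let $b_{c,\rho}$ be the bump defined in \eqref{eq:bump}, here on $\R^d$. There is an absolute constant $C_2\ge1$ such that $x\mapsto b_{c,\rho}(x)\ip v{x-c}$ is $C_2\|v\|/\rho$-smooth. Put $\gamma'=\gamma/(q+1)$ and
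\[
\tau_0=1,\qquad R_{t+1}=\frac{\gamma'\tau_t}8\quad(0\le t\le q),\qquad
\tau_t=\frac{\kappa R_t}{8qC_2\sqrt N}\quad(1\le t\le q).
\]
Draw independent families $v_t\sim\mathcal P_d(\tau_t,\sqrt N)$, and set $z_t=\bar v_0+\dots+\bar v_t$ and $U_t=\B(z_t,R_{t+1})$. Define
\[
f_i(x)=\tfrac12\|x\|^2-\ip{v_{0,i}}x-\sum_{t=1}^qb_{z_{t-1},R_t}(x)\ip{v_{t,i}}{x-z_{t-1}}.
\]
Let $\mathcal E$ be the event that all $\|\bar v_t\|\le2\tau_t$ and all $\|v_{t,i}\|\le2\sqrt N\tau_t$. On $\mathcal E$, each $f_i$ has smoothness at most $1+\kappa/4\le\kappa/2$. The average of the bump terms is $\frac14$-smooth, so $f$ is $\frac34$-strongly convex and $\frac54$-smooth. For $t\ge1$, the ball $U_t$ lies in $\B(z_{t-1},R_t/2)$, where $b_{z_{t-1},R_t}=1$. Hence $z_q$ minimizes $f$. Since $\|z_q\|\le3$, Assumption~\ref{as:pl} holds with parameters $L_0=\kappa/2$, $\mu_0=1/2$ and $\Delta_0=6$.

For each $t=0,\dots,q$, apply Lemma~\ref{lem:hide} with $Z=(v_0,\dots,v_{t-1})$, $U=U_t$, and count condition (c) with parameter $\gamma'$. Here $\pi=2^{-\gamma'd/2}$. For $d\ge C'\ln N$, the exceptional events and $\mathcal E^c$ have total probability at most $1/2$.

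Suppose that none of them occurs and that $\hat x\in U_q$. Then $0\notin U_0$, and each of the $q+1$ disjoint sets $\R^d\setminus U_0$, $U_0\setminus U_1$, \dots, $U_{q-1}\setminus U_q$ receives more than $(1-\gamma')Nd$ charged queries. The total exceeds $(q+1-\gamma)Nd\ge Nm$, a contradiction. So, with probability at least $1/2$, the instance is admissible and
\[
f(\hat x)-f^*\ge\tfrac38R_{q+1}^2\ge c'(\kappa^2/N)^q.
\]
Rescaling values and arguments preserves $\kappa$ and the relative gap.\qed

\section{Conclusion}

With unrestricted communication and no bound on dissimilarity, the trade-off between sampling cost and stationarity has a sharp transition at $d$ evaluations per agent. We determined the minimax error under \eqref{eq:dim}, and the exact threshold for vanishing error in all dimensions above a constant. Two boundary cases remain open: the rate in $N$ when $d$ is fixed and $m-d$ is a small positive integer, and the gradient dominated error when $m/d$ approaches an integer.

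\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:aux}
\begin{enumerate}[label=(\roman*)]
\item A standard Gaussian $\zeta\in\R^n$ satisfies $\PP(\|\zeta\|>2\sqrt n)\le e^{-n/2}$.
\item If $w$ is a uniform unit vector in $\R^d$ and $\|e\|=1$, then $\PP(\ip we\ge1/4)\le e^{-d/32}$.
\item If $X$ is binomial and $t\ge6\E X$, then $\PP(X\ge t)\le2^{-t}$.
\item If a Gaussian vector has at least $j>0$ covariance eigenvalues of size at least $\sigma^2$, then each ball of radius $\sigma\sqrt j/4$ has probability at most $2^{-j}$.
\item Suppose that a standard Gaussian vector is observed through a bounded number of linear functionals. Let each functional, and the decision to stop, depend on earlier answers and independent randomness. Given the record, its component in the common kernel is standard Gaussian on that kernel, and its orthogonal component is determined.
\end{enumerate}
\end{lemma}

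\begin{proof}
Parts (i)--(iii) are the standard Gaussian concentration, spherical cap and Chernoff bounds. For (iv), we may round $j$ up and project onto $j$ of the eigenvectors. The projected density is at most $(2\pi\sigma^2)^{-j/2}$, and a ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/j)^{j/2}$. The product is $(e/16)^{j/2}\le2^{-j}$. Part (v) follows by induction on the number of observations, because orthogonal components of a standard Gaussian are independent.
\end{proof}

We use the ramp $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Its derivative is Lipschitz, and direct calculation gives
\begin{equation}\label{eq:ramp}
0\le\phi'\le\tfrac32,\qquad\phi'\ge3\phi\ \text{ where }\phi\le\tfrac12,\qquad
\phi'\ge\phi\ \text{ where }\phi\le\tfrac78.
\end{equation}
The bump with center $c$ and radius $\rho$ is
\begin{equation}\label{eq:bump}
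b_{c,\rho}(y)=1-\phi\big(2\|y-c\|/\rho-1\big).
\end{equation}
It equals $1$ on its \emph{plateau} $\B(c,\rho/2)$ and vanishes outside $\B(c,\rho)$. By \eqref{eq:ramp},
\begin{equation}\label{eq:steep}
\|\nabla b_{c,\rho}\|\ge2(1-b_{c,\rho})/\rho\qquad\text{where }b_{c,\rho}\ge1/8.
\end{equation}

\section{Proof of Lemma \ref{lem:post}}

Let $P_i$ be the orthogonal projection onto the span of the functionals applied to $v_i$, and let $\bar P$ be their average. The prior density is proportional to
\[
\exp\Big(-\frac n{2\tau^2}\Big[\|\bar v\|^2+\nu^{-2}\Big(\sum_i\|v_i\|^2-N\|\bar v\|^2\Big)\Big]\Big).
\]
By Lemma~\ref{lem:aux}(v), the centered posterior has this density restricted to the families $h$ with $h_i\in\ker P_i$. To obtain the marginal of $\bar h$, we minimize the quadratic form subject to $\bar h=e$. This constraint is feasible exactly when $e$ is in the range of $I-\bar P$. The minimizer is $h_i=(I-P_i)(I-\bar P)^\dagger e$, for which $\sum_i\|h_i\|^2=N\ip e{(I-\bar P)^\dagger e}$. Thus the posterior covariance of $\bar v$ has eigenvalues
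\begin{equation}\label{eq:cov}
\frac{\tau^2}n\Big(1+\frac N{\nu^2}\cdot\frac p{1-p}\Big)^{-1},
\end{equation}
where $p$ ranges over the eigenvalues of $\bar P$. The value at $p=1$ is $0$.

In case (a), some $\ker P_i$ has dimension at least $j$. On it, $\ip e{\bar Pe}\le(1-1/N)\|e\|^2$. So at least $j$ eigenvalues satisfy $p\le1-1/N$, and for them \eqref{eq:cov} is at least $\tau^2/(2n)$.

In case (b), $\operatorname{tr}\bar P\le n\nu^2/(4N)$. So at least $n/2$ eigenvalues satisfy $p\le\nu^2/(2N)\le1/2$, and for them \eqref{eq:cov} is at least $\tau^2/(2n)$.

In case (c), \eqref{eq:cov} equals $\tau^2(1-p)/n$, and the numbers $1-p\in[0,1]$ sum to at least $\gamma n$. So at least $\gamma n/2$ of them are at least $\gamma/2$.

In each case Lemma~\ref{lem:aux}(iv) completes the proof.\qed

\section{Proof of Lemma \ref{lem:hide}}

Run the algorithm, with the same seed, on the functions $\tilde f_i+\ip{v_i}\Psi$. Stop when it returns an output, or when it proposes a query that would violate the count condition. Leave that last query unanswered.

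Given $Z$ and the seed, this auxiliary run makes adaptive linear observations that obey the count condition. It produces at most $N(m+1)+1$ points, including the last proposal or the output. All of them are determined by its record. Conditioning on the record and taking a union bound shows that, except with probability $(N(m+1)+1)\pi$, none of them lies in $U$.

If none does and $\mathcal E$ holds, induction shows that the real run produces the same points. So either its output is outside $U$, or it violates the count condition before making any query in $U$.\qed

\section{Proof of Lemma \ref{lem:corridor}}

Write $x=(s,y)\in\R\times\R^n$, and call $s$ the time.

\paragraph{Moves.}
Between moves, $D(s,\cdot)$ is a sum of \emph{frozen} bumps, which do not vary with time, and one \emph{active} bump $h\,b_{c,\rho}$. The height $h$ grows at rate $2$ during every move. On a time interval $[s_0,s_0+S]$ we write $\vartheta=\phi((s-s_0)/S)$. There are four moves.
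\begin{itemize}
\item \emph{Glide.} The center or the radius of the active bump changes affinely in $\vartheta$.
\item \emph{Split.} The active bump is written as the sum of a new active bump, of prescribed initial height, and a bump of constant height $h_0$ with the same center and radius. Their radii then change affinely in $\vartheta$. At the end the second bump is frozen.
\item \emph{Merge.} The active bump $h\,b_{p,\rho}$ absorbs the most recently frozen bump $h_0b_{c,\rho'}$. During the move their sum is
\[
(h+\vartheta h_0)\,b_{p,\rho}+(1-\vartheta)h_0\,b_{c,\rho'}.
\]
\item \emph{Lock.} The move starts from $h\,b_{c,128}$. Take the next vector of the list, designate it as a key $\bar v_t$, and put $p=c+16\bar v_t$. The move has three periods of length $128$, in which the active term is, respectively,
\[
h\,b_{c,128},\qquad h\big[(1-\vartheta)b_{c,128}+\vartheta b_{p,1}\big],\qquad h\,b_{p,1}.
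\]
Let $\varpi(s)$ equal $\vartheta$, $1$ and $1-\vartheta$ in these periods, and $0$ at other times. We add to $D$ the \emph{tilt}
\[
\eta\,\varpi(s)\,b_{c,256}(y)\Big[16\ip{\bar v_t}{y-c}-\tfrac12\|y-c\|^2\Big],
\]
and define $\Psi_t(s,y)=16\eta\,\varpi(s)\,b_{c,256}(y)(y-c)$. The absolute constant $\eta>0$ is so small that the full gradient of the tilt has norm at most $1/100$ when $\|\bar v_t\|\le2$.
\end{itemize}

\paragraph{Schedule.}
Put $\rho_\ell=128^\ell$. Procedure $\mathsf P_\ell$ starts with an active bump of radius $\rho_\ell$ and some center $c$. It ends with radius $\rho_\ell$ and center $c+16\rho_\ell v$, where $v$ is the last vector that it takes from the list. Each of its own glides, splits and merges lasts $\rho_{\ell+1}$.

Procedure $\mathsf P_0$ glides to radius $128$ and performs a lock. For $\ell\ge1$, procedure $\mathsf P_\ell$ does the following.
\begin{enumerate}
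\item Split. The new active bump has initial height $\rho_\ell$ and shrinks to radius $\rho_{\ell-1}$. The other bump widens to radius $\rho_{\ell+1}$.
\item Repeat $256$ times: take the next vector $v$, glide to center $c+16\rho_\ell v$, and run $\mathsf P_{\ell-1}$.
\item Take the next vector $v$, glide to center $c+16\rho_\ell v$, glide to radius $\rho_\ell$, and merge.
\end{enumerate}
For $s\le10R$, set
\[
D(s,y)=h(s)\,b_{0,R}(y),\qquad h(s)=2\int_{-\infty}^s\phi(t/R+2)\,dt.
\]
On $[10R,11R]$, glide to radius $\rho_J$. Then run $\mathsf P_J$. Finally, multiply the remaining active bump by $1-\vartheta$ over a \emph{closing} interval of length $R$, and set $D=0$ afterwards. The schedule has $T=256^J$ locks and uses $T+257(T-1)/255\le3T$ vectors. All times, heights and radii are independent of the vectors.

\paragraph{Proof of (i)--(iii).}
Regard a tilt as a term with center $c$ and radius $256$. At any time $D$ has at most $J+3$ terms. Call a term \emph{new} if its center involves $\bar v_t$ or a later vector. Let $U_t$ be the set of $(s,y)$ such that $y$ lies in the ball of a new term at time $s$. All later tilts are new, and so is the closing bump. The terms that are not new depend only on earlier vectors, except for the part $\ip{\bar v_t}{\Psi_t}$ of tilt $t$. This proves (i). The maps $\Psi_t$ are translates of one map and occupy disjoint time intervals, which gives (ii).

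For (iii), it suffices to show that the center of each new term of radius $\rho$ contains $\bar v_t$ or a later vector with coefficient at least $8\rho$. There are three possibilities.
\begin{itemize}
\item The term sits at the starting center of a subcall $\mathsf P_{\ell-1}$. Its radius is at most $2\rho_\ell$, and the latest vector in its center has coefficient $16\rho_\ell$.
\item The term sits at the final center of a call $\mathsf P_\ell$. Its radius is at most $\rho_\ell$, and the latest vector has coefficient $16\rho_\ell$.
\item The term is gliding between centers in $\mathsf P_\ell$. Its radius is $\rho_{\ell-1}$ and its center is $(1-\vartheta)p+\vartheta(c+16\rho_\ell v)$, where $v$ comes after $\bar v_t$. If $\vartheta\ge1/2$, use $v$. Otherwise use the vector immediately preceding $v$, which has coefficient at least $16\rho_{\ell-1}$ in $p$ and a nonnegative coefficient in $c$.
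\end{itemize}

\paragraph{Size and smoothness.}
From now on all vectors have norm at most $2$. By induction, every term created by $\mathsf P_\ell$ is supported within distance $2\rho_{\ell+1}$ of its starting center. Between its split and its merge, all terms other than the bump frozen by that split and the older frozen bumps stay within distance $34\rho_\ell<\rho_{\ell+1}/2$. Thus each term is supported in the plateaus of all older frozen bumps, and at most three terms are nonconstant near any point. The whole of $\mathsf P_J$ takes place in $\|y\|\le R/4$.

The duration $S_\ell$ of $\mathsf P_\ell$ satisfies $S_0=512$ and $S_\ell=256S_{\ell-1}+260\rho_{\ell+1}$. Hence $256^\ell\le S_\ell\le C\,256^\ell$. A completed subcall increases the active height by twice its duration. So each subcall of $\mathsf P_\ell$ starts with height between $\rho_\ell$ and $\rho_\ell+2S_\ell$, while the top call starts with height $25R$. In all cases,
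\[
\mathsf P_\ell\text{ starts with height in }[\rho_{\ell+1},\,C\,256^\ell].
\]
It follows that $h\ge\rho$ for the active bump in every move. It also follows that $h_0\le Ch$ in every merge, since there $h\ge512S_{\ell-1}$.

In a move of $\mathsf P_\ell$, heights are at most $C\,256^\ell\le C\rho_\ell^2$, radii and durations are of order $\rho_\ell$, and displacements are $\mathcal O(\rho_\ell)$. The Hessian of each term is therefore bounded in operator norm by an absolute constant, almost everywhere. The same holds before and after $\mathsf P_J$, where heights are $\mathcal O(R)=\mathcal O(\rho_J^2)$, radii lie in $[\rho_J,R]$, and each change takes time $R$. At a junction between moves, $\partial_sD$ equals twice the active bump profile on both sides, so $D$ is $C^1$. Hence $D$ is $C_1$-smooth. Its heights sum to $\mathcal O(T)$, and its support lies in $[-2R,12R+S_J]\times\B(0,R)$. This proves the first sentence of (iv).

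\paragraph{Gradient bound.}
Put $G=\|\nabla_yD\|$. We claim that, for $10R\le s\le11R+S_J$,
\begin{equation}\label{eq:alt}
|\partial_sD-1|\ge1/10\qquad\text{or}\qquad G\ge c.
\end{equation}
Outside the supports of the time-dependent terms we have $\partial_sD=0$. Inside them the frozen bumps are constant, so we may ignore those bumps.

In a glide or split, let $b$ be the active bump profile. The bumps involved are concentric, so the norms of their spatial gradients add. Centers and radii move at speed at most $3/2$, which gives $|\partial_sD-2b|\le\frac32G$. If $|\partial_sD-1|\le1/8$ and $G\le1/12$, then $3/8\le b\le5/8$. But then \eqref{eq:steep} and $h\ge\rho$ give $G\ge3/4$, a contradiction. The same argument covers the first and third periods of a lock, where the tilt changes the gradient by at most $1/100$.

In the second period of a lock, $\partial_sD=2$ if $\|y-p\|\le1/2$, and $\partial_sD=0$ if $\|y-c\|\ge128$. At all other points the tilt has spatial gradient $\eta(p-y)$. The point $p$ lies in the plateaus of both bumps, so their gradients have nonnegative inner product with $p-y$. Therefore $G\ge\eta\|p-y\|\ge\eta/2$.

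In a merge, put $b=b_{p,\rho}$. Where $b=0$ we have $\partial_sD\le0$. Elsewhere the wide bump profile equals $1$, and
\[
\partial_sD=2-(2+h_0\vartheta')(1-b)\le2b,\qquad0\le h_0\vartheta'\le Ch/\rho.
\]
If $|\partial_sD-1|\le1/8$, then $b\ge7/16$ and $1-b\ge\frac78(2+Ch/\rho)^{-1}$. Now \eqref{eq:steep} and $h\ge\rho$ give $G\ge c$. This proves \eqref{eq:alt}.

It remains to bound the gradient of $H=\Phi-D$. For $s\le11R$, both $\nabla_y\Phi$ and $-\nabla_yD$ are nonnegative multiples of $y$. For $s\ge11R$, we have $\nabla_y\Phi=0$ on the support of $D$. Thus $\|\nabla_yH\|\ge\max\{G,\|\nabla_y\Phi\|\}$ everywhere. We distinguish four cases.
\begin{itemize}
\item If $s\le-R$, then $\partial_sH\le\partial_s\Phi<0$, so $\|\nabla H\|\ge\|\nabla\Phi\|\ge1/2$.
\item If $-R\le s\le10R$, then $\partial_sH\le-1$ for $\|y\|\le R/2$, and $\|\nabla_y\Phi\|\ge1/41$ otherwise.
\item If $10R\le s\le11R+S_J$ and $\|y\|\le R$, then $0.99\le\partial_s\Phi\le1$, and \eqref{eq:alt} gives $\|\nabla H\|\ge c$.
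\item At every remaining point outside the closing bump, $\nabla D=0$ and $\|\nabla\Phi\|\ge0.99$.
\end{itemize}
The support of the closing bump lies in every $U_t$, so (iv) follows.\qed

\section{Proof of Lemma \ref{lem:cone}}

For $x\ne0$, put $\varphi(x)=(\ip wx+12)/\|x\|$ and $\psi=\phi(4-8\varphi)$. Put $\psi(0)=0$, and define
\[
F(x)=\psi(x)\,\tfrac12\|x\|^2+(1-\psi(x))\,g(x).
\]
Outside $W$ we have $\varphi<3/8$, so $\psi=1$. On $\B(0,8)\setminus\{0\}$ we have $\varphi\ge1/2$, so $\psi=0$. Every $x'\in\B(z,\|z\|/4)$ satisfies
\begin{equation}\label{eq:core}
\ip w{x'}\ge\tfrac35\|x'\|,
\end{equation}
so $\psi=0$ there as well. This proves (i) and (ii). The bounds on $F$ follow from $-\|z\|\le g(x)\le\|x\|$.

Where $0<\psi<1$, we have $\|x\|\ge8$, $3/8<\varphi<1/2$, and
\[
\nabla\varphi=\frac1{\|x\|}\Big(w-\varphi\frac x{\|x\|}\Big).
\]
Hence $\|\nabla\varphi\|\ge1/(2\|x\|)$, $\|\nabla\psi\|\le C/\|x\|$ and $\|\nabla^2\psi\|\le C/\|x\|^2$. Since $g$ is $1$-Lipschitz and $1$-smooth with $g(0)=0$, the product rule shows that $F$ is $C$-smooth.

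For (iii), fix $x\notin\B(z,\|z\|/4)$ and write
\[
\nabla F=\psi x+(1-\psi)\nabla g+P,\qquad P=\big(\tfrac12\|x\|^2-g\big)\nabla\psi.
\]
The vector $\nabla g$ has norm in $[1/2,1]$. It is a positive multiple of $x-x'$, where $x'$ is the nearest point of $z+\nu\mathbb D\subseteq\B(z,\|z\|/4)$. Where $0<\psi<1$, we have $\frac12\|x\|^2-g\ge\frac38\|x\|^2$ and $\ip{\nabla\varphi}x=-12/\|x\|<0$, and \eqref{eq:core} gives $\ip{\nabla\varphi}{x'}\ge0$. Elsewhere $P=0$. In both cases,
\[
\ip Px\ge0\qquad\text{and}\qquad\ip P{\nabla g}\ge0.
\]
If $\psi\ge1/2$, then $\ip{\nabla F}{x/\|x\|}\ge\|x\|/2-1/2\ge3$. If $\psi\le1/2$, then \eqref{eq:ramp} gives $\|\nabla\psi\|\ge12\psi/\|x\|$ wherever $\psi>0$, and so $\|P\|\ge2\psi\|x\|$. Therefore
\[
\|\nabla F\|\ge\|(1-\psi)\nabla g+P\|-\psi\|x\|
\ge\max\{\tfrac14,\|P\|\}-\tfrac12\|P\|\ge\tfrac18.
\]
This proves (iii).\qed

\end{document}
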